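# Exact Scalarization of Simple Problems

Claude

*Autonomous unpublished manuscript*

### Weights as Barycentric Coordinates on Pareto Sets and Pareto Fronts

**Abstract.** A multi-objective problem is *simple* if the Pareto set of each $k$-objective subproblem is a topological $(k-1)$-simplex embedded by its objectives. Hamada observed that standard scalarizations fail to match interior weights with interior Pareto solutions of such problems. We construct a scalarization that does. For every simple $m$-objective problem, without convexity or smoothness, its weight-to-solution map is a homeomorphism taking each face of the weight simplex onto the Pareto set of the corresponding subproblem. One evaluation uses at most $2m^2$ exact solves of Chebyshev problems in $3m-1$ parallel rounds. If the simplicity conditions hold with $L$-bi-Lipschitz maps for a known $L$, a variant is bi-Lipschitz, with a constant depending only on $L$ and $m$. For $m\ge3$, every deterministic procedure that matches the interiors on all simple problems needs at least $m$ solves for some weight, even after finite preprocessing. If it uses weighted Chebyshev problems, it also needs at least $m-1$ rounds.

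**Keywords:** multi-objective optimization, simple problem, scalarization, oracle complexity

## 1 Introduction

### 1.1 Motivation

Decomposition-based algorithms such as MOEA/D [17] spread weights over a simplex and solve one scalar problem for each. This works best when the weights are coordinates on the Pareto set, so that no solution is missed and no weight is wasted.

Hamada [3] studied *simple problems*, whose Pareto sets have the same face structure as the weight simplex. His Section 3.4 records the remaining obstacle: the weighted sum, the Chebyshev and augmented Chebyshev norms, PBI and IPBI all fail to match the interior of the simplex with the interior of the Pareto set. Hamada and Goto [4] note the same failure. Both papers fall back on a heuristic interpolation of weights.

The loss can be nearly total. Consider minimizing $f(x)=-x$ on the standard simplex in $\mathbb R^m$, which has an "inverted triangular" front [9]. Among the Chebyshev search directions from the ideal point, normalized to sum to one, only a fraction $(m-1)^{-(m-1)}$ give an interior solution. For ten objectives this is below $3\cdot10^{-9}$.

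### 1.2 Related Studies

#### 1.2.1 Convex problems

Hamada, Hayano, Ichiki, Kabata and Teramoto [5] proved that the weighted sum gives a face-preserving parametrization for unconstrained strongly convex $C^2$ problems whose differential has rank $m-1$ on the Pareto set. Hamada and Ichiki [6] lowered $C^2$ to $C^1$. Mizota, Hamada and Ichiki [12] showed that without differentiability the map is still a continuous surjection, but need not be injective.

#### 1.2.2 Boundary-first methods

Normal-boundary intersection [2] places targets using the individual minimizers. Mueller-Gritschneder, Graeb and Schlichtmann [13] and the AWA method [7] first solve subproblems and then work inward. Our rule shares this order. To our knowledge, none of these methods has been proved to put weights in bijection with the solutions of every simple problem.

#### 1.2.3 Weight steering

SURF [10] equalizes spacing for two objectives under hidden strong convexity. SURFACE [11] treats more objectives and obtains a bi-Lipschitz Chebyshev chart of a patch of the front. It assumes second-order regularity, and also that every objective is active at every weight in its domain. The example above shows how restrictive the latter assumption can be.

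### 1.3 Our Approach

The face structure yields an abstract homeomorphism from the simplex to the Pareto set. The difficulty is to evaluate one with finitely many solves, knowing neither the shape of the front nor how thin it is.

A Chebyshev problem sends a whole orthant of reference points to each boundary solution. We push the reference point out of these orthants, one dimension at a time. Dropping objectives one by one identifies the relevant orthant and certifies a safe distance to push. Topologically, the construction is in the spirit of collaring arguments such as Brown's [1].

### 1.4 Contribution

Throughout, scalar problems are assumed to be solved exactly.

1. One explicit rule gives a face-preserving homeomorphism from weights to solutions on every simple problem, using $O(m^2)$ solves in $O(m)$ rounds (Theorem 5). Among continuous problems, simple problems are exactly those with such a scalarization (Corollary 6).
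2. If the simplicity conditions hold with a known bi-Lipschitz constant $L$, a variant is bi-Lipschitz (Theorem 10). A lattice of weights then covers all faces evenly, up to factors depending on $L$ and $m$.
3. For deterministic procedures and $m\ge3$, fewer than $m$ solves per weight cannot match the interiors on all simple problems (Theorem 12). With weighted Chebyshev solves, the optimal number of rounds is $\Theta(m)$ (Theorems 5 and 13).

### 1.5 Contents

Section 2 fixes notation. Section 3 constructs the scalarization, Section 4 studies its spacing, and Section 5 proves the lower bounds. Section 6 concludes.

## 2 Preliminaries

We minimize $f=(f_1,\dots,f_m):X\to\mathbb R^m$, where $X\subseteq\mathbb R^n$ and $m\ge2$. Put $M=\{1,\dots,m\}$ and $M-i=M\setminus\{i\}$. Vector inequalities are coordinatewise, $|\cdot|$ is the maximum norm, and adding a scalar to a vector adds it to every coordinate.

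For nonempty $I\subseteq M$, let $f_I=(f_i)_{i\in I}$. Its *Pareto set* $X_I$ consists of the $x\in X$ for which no $x'\in X$ has $f_I(x')\le f_I(x)$ and $f_I(x')\ne f_I(x)$. Put $X_\emptyset=\emptyset$. Let $\Delta$ be the standard simplex in $\mathbb R^m$, with vertices $e_i$, and let $\Delta_I$ be the face spanned by $\{e_i:i\in I\}$.

**Definition (simple problem [3]).** The problem is *simple* if, for every nonempty $I\subseteq M$,

- **(S1)** $X_I$ is homeomorphic to $\Delta_I$;
- **(S2)** $f_I$ restricted to $X_I$ is an embedding.

Nothing is assumed about $X$ or $f$ away from the Pareto sets. Subproblems of a simple problem are simple.

**Definition (exact scalarization).** A *scalarization* assigns to each $w\in\Delta$ a real function of the objectives $f_i$ with $w_i>0$. It is *exact* if this function has a unique minimizer $\Phi(w)\in X$, and $\Phi$ maps every $\Delta_I$ homeomorphically onto $X_I$.

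Exactness implies $\Phi(\operatorname{Int}\Delta_I)=\operatorname{Int}X_I$ for the manifold interiors. This is the correspondence missing in [3].

A *reference point* is an $r\in(-\infty,\infty]^m$ whose set $\operatorname{fin}r$ of finite coordinates is nonempty. Its *Chebyshev problem*, in the form of Pascoletti and Serafini [14], is

$$h(r)=\inf_{x\in X}\ \max_{i\in\operatorname{fin}r}\,(f_i(x)-r_i).\tag{1}$$

We write $r^I$ for $r$ with the coordinates outside $I$ replaced by $\infty$. The value $h$ is nonincreasing in $r$, and is $1$-Lipschitz when $\operatorname{fin}r$ is fixed.

Adding a scalar to $r$ does not change the minimizers. Let $R$ be the quotient space of reference points under this operation. Its finite part is $V=\mathbb R^m/\mathbb R(1,\dots,1)$, normed by $\min_t|r-t|$. For any $z\in\mathbb R^m$, the map

$$\iota:\Delta\to R,\qquad \iota(w)_i=z_i+|w|/w_i,$$

is a homeomorphism, and $\operatorname{fin}\iota(w)=\operatorname{supp}w$. It is inverted by choosing the representative with $\min_i(r_i-z_i)=1$.

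## 3 Exact Scalarization

In this section $f$ is simple, except in Corollary 6.

### 3.1 Solutions of Chebyshev Problems

Pareto optimality and (S2) give

$$x\in X_J,\quad x'\in X,\quad f_J(x')\le f_J(x)\quad\Longrightarrow\quad x'=x.\tag{2}$$

Hence $X_J\subseteq X_I$ for $J\subseteq I$. Moreover, $f$ followed by projection embeds $X_M$ in $V$. Its image $P$ is a topological ball of full dimension.

We say that $x$ *fits* $r$ *on* $J$ if $x\in X_J$ and, for some $t\in\mathbb R$, we have $f(x)\le r+t$ with equality on $J$. By (2), $x$ is then the unique minimizer of (1), and $t=h(r)$.

**Proposition 1.** *Every reference point $r$ is fitted by a solution $x(r)$. The map $x:R\to X_M$ is continuous.*

*Proof.* Existence implies continuity. Indeed, let $r_\nu\to r$, with smallest coordinates normalized to zero. Along a subsequence, the solutions $x(r_\nu)$ fit on a common $J$ and converge in $X_J$, and the values $h(r_\nu)$ converge. The limit fits $r$, so it is $x(r)$.

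We prove existence by induction on the number of objectives, the case of one being trivial. The hypothesis covers points with an infinite coordinate. It also shows that

$$g_i(r)=f_i(x(r^{M-i}))-r_i-h(r^{M-i})\tag{3}$$

is continuous on $V$. If $g_i(r)\le0$, then $x(r^{M-i})$ fits $r$.

A point of $P$ is fitted with equality in all coordinates. By uniqueness, the open sets $G_i=\{r\in V:g_i(r)<0\}$ therefore miss $P$. Conversely, if $r\in V\setminus P$ is fitted, the inequality is strict in some coordinate $i$. The same solution then fits $r^{M-i}$, so $r\in G_i$. Thus

$$\textstyle\bigcup_iG_i=\{\min_i g_i\le0\}\setminus P$$

is both open and closed in $V\setminus P$. It contains $te_i$ for all large $t$.

For $m\ge3$, the set $V\setminus P$ is connected [8, Proposition 2B.1]. For $m=2$, it consists of two rays with directions $e_1$ and $e_2$. In both cases

$$V\setminus P=\textstyle\bigcup_iG_i,\tag{4}$$

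so every point is fitted. ∎

The next lemma will control intersections of Pareto sets, both here and quantitatively in Section 4.

**Lemma 2.** *Let $m\ge3$. Let $\beta:Q\to P$ be a homeomorphism from a closed round ball, and let $Q_0$ be an open round ball centred on $\partial Q$. Let $U_0\subseteq U$ be open balls in $V$ with*

$$P\cap U_0\subseteq\beta(Q\cap Q_0)\subseteq U.$$

*A nonempty family $\mathcal F$ of subsets of $M$ has a smallest member if it satisfies:*

1. *$J\cap J'\in\mathcal F$ whenever $J,J'\in\mathcal F$ and $J\cup J'\ne M$;*
2. *$J\in\mathcal F$ whenever $x(r)\in X_J$ for some $r\in U$;*
3. *the image of $X_J$ in $V$ meets $U_0$ for every $J\in\mathcal F$.*

*Proof.* Put $D=\beta(Q\setminus Q_0)$. Inversion about the centre of $Q_0$ makes $Q\setminus Q_0$ compact and convex, so $D$ is a disk, a point or empty. In the sphere $S=V\cup\{\infty\}$, put $A=S\setminus P$ and $A'=S\setminus(D\cup\partial U)$. Then $A\cup A'=S\setminus D$.

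The complement of an embedded disk in a sphere is acyclic [8, Proposition 2B.1], and $\dim S\ge2$. So $A$ is connected and $H_1(A\cup A')=0$. By Mayer–Vietoris, two points joined by paths in both $A$ and $A'$ are joined in $A\cap A'$. Since $U_0\subseteq A'$, any two points of $U_0\setminus P$ are joined in $U\setminus P$.

Suppose the minimal members of $\mathcal F$ are $J_1,\dots,J_q$ with $q\ge2$. Their complements are nonempty, and are pairwise disjoint by condition 1. For $r\in U\setminus P$, the set $\{i:r\in G_i\}$ is nonempty by (4). It misses any set on which $x(r)$ fits, so by condition 2 it lies in exactly one $M\setminus J_l$. As the $G_i$ are open, $l$ is locally constant on $U\setminus P$.

By condition 3, every $l$ occurs on $U_0\setminus P$, at a point $f(x)+\varepsilon e_i$ with $x\in X_{J_l}$, $i\notin J_l$ and small $\varepsilon>0$. This contradicts the connectivity just proved. ∎

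**Proposition 3.** *$X_I\cap X_J=X_{I\cap J}$ for all $I,J\subseteq M$.*

This identity appears in the proof of the gluing theorem in [3]. We prove it independently, since that argument takes a non-Pareto point to be dominated by one particular Pareto point.

*Proof.* We use induction on $m$. For $m=2$, a common minimizer of $f_1$ and $f_2$ would make $X_M$ a point, contrary to (S1).

Let $m\ge3$ and $x\in X_M$. It suffices to show that $\mathcal F=\{J:x\in X_J\}$ has a smallest member, and we may assume $\mathcal F\ne\{M\}$. Then $f(x)+\varepsilon e_i\notin P$ for some $i$ and all $\varepsilon>0$. By invariance of domain, $f(x)$ lies on the boundary sphere of $P$.

Choose a small ball $U$ around $f(x)$, then a small $Q_0$ around $\beta^{-1}(f(x))$, then a small $U_0$ around $f(x)$. In Lemma 2, condition 1 holds by induction and condition 3 is immediate. Condition 2 holds because $x(\cdot)$ is continuous and each $X_J$ is closed. ∎

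Each $x\in X_M$ therefore has a smallest set $B(x)$ with $x\in X_{B(x)}$. We call it the *basis* of $x$, as in the theory of LP-type problems [16]. Put $X_I^\circ=\{x:B(x)=I\}$. Proposition 1 now says that, for $x\in X_M$,

$$x(r)=x\text{ and }h(r)=t\iff f(x)\le r+t\text{ with equality on }B(x).\tag{5}$$

By (5) and uniqueness of minimizers,

$$i\notin B(x(r))\iff h(r^{M-i})=h(r)\iff g_i(r)\le0.\tag{6}$$

Here (3) is used for all reference points, with $h(r^{M-i})=-\infty$ and $g_i(r)=\infty$ when $\operatorname{fin}r=\{i\}$.

### 3.2 The Rule

Define the *scores* $s_i$ and the *radii* $\delta_I$ by

$$s_i(r)=-h(r^{M-i}),\qquad \delta_I(p)=\kappa\min_{i\in I}s_i(f(p))\quad(p\in X_I),\qquad\kappa=\tfrac12.\tag{7}$$

Thus $s_i(f(p))$ measures how much all other objectives can improve on $p$ once objective $i$ is dropped. Since $h(f(p))=0$, (6) shows that the continuous function $\delta_I$ is nonnegative, and is positive exactly on $X_I^\circ$.

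**Rule.** Given $w\in\Delta$, put $J=\operatorname{supp}w$. Compute $z_i=\min_X f_i$ and set $r=\iota(w)$. For $k=1,\dots,|J|-1$, do the following.

1. Compute $s_i(r)$ for $i\in J$. Let $I$ index the $k$ largest scores, breaking ties arbitrarily.
2. Compute $p=x(r^I)$. Put $a_j=r_j+h(r^I)-f_j(p)$ for $j\notin I$, and $\mu=\min_{j\notin I}a_j$.
3. Compute $\delta=\delta_I(p)$.
4. If $\delta>0$ and $\mu\ge-\delta$, replace $r$ by $f(p)+a'$, where $a'_I=0$ and

$$\theta=\frac{\delta}{\mu+2\delta},\qquad a'_j=\theta^2(a_j+2\delta)-2\theta\delta\quad(j\notin I).\tag{8}$$

The scalar problem assigned to $w$ is (1) with the final $r$, so $\Phi(w)=x(r)$.

Stage $k$ takes at most $m+1+k$ solves in three rounds. Including $z$ and the final solve, the total is at most $(3m^2+m)/2\le2m^2$ solves in $3m-1$ rounds. Every solve but the last omits at least one objective.

### 3.3 Correspondence of Faces

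For $\emptyset\ne I\subsetneq M$, let $N_I\subseteq R$ consist of the classes of

$$r=f(p)+a,\qquad p\in X_I^\circ,\quad a_I=0,\quad \mu:=\min_{j\notin I}a_j\ge-\delta_I(p).$$

Infinite $a_j$ are allowed. Step 2 recovers $(p,a)$ continuously from $r$. The subset $N_I^\circ$ where $\mu>-\delta_I(p)$ is open in $R$.

**Lemma 4.** *For $r\in N_I$:*

- *(a) $s_i(r)>s_j(r)$ for all $i\in I$ and $j\notin I$;*
- *(b) $I\subseteq B(x(r))$.*

*Moreover, a point $r\in R$ has $B(x(r))=I$ exactly when it lies in $N_I$ with $\mu\ge0$.*

*Proof.* Take the representative $r=f(p)+a$, so that $r\ge f(p)-\delta$. For $i\in I$ and $j\notin I$,

$$h(r^{M-i})\le h(f(p)^{M-i})+\delta\le-\delta<0=h(r^I)\le h(r^{M-j})\le h(r).$$

This gives (a), and gives (b) by (6). The last assertion is (5). ∎

By (a), the sets $N_I$ with $|I|=k$ are pairwise disjoint. Define $T_k:R\to R$ by (8) at their points with $\mu<\infty$, and as the identity elsewhere. Stage $k$ computes $T_k$: if $r\in N_I$, step 1 finds $I$, and if the test in step 4 succeeds, then $r\in N_I$. The map $T_k$ preserves $\operatorname{fin}r$ and fixes $r$ when $|\operatorname{fin}r|\le k$. Hence

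$$\Phi=x\circ T_{m-1}\circ\dots\circ T_1\circ\iota.$$

**Theorem 5.** *The rule is an exact scalarization of every simple problem. It evaluates $\Phi(w)$ with at most $2m^2$ exact Chebyshev solves in at most $3m-1$ rounds.*

*Proof.* The cost was counted above.

*Bijectivity.* Formula (8) gives $\min_{j\notin I}a'_j=-\theta\delta$. For fixed $p$, it is a bijection from $\{-\delta\le\mu<\infty\}$ onto $\{-\delta\le\mu<0\}$ and is the identity where $\mu=-\delta$. Its inverse is

$$\theta=-\min_{j\notin I}a'_j/\delta,\qquad a_j=\theta^{-2}(a'_j+2\theta\delta)-2\delta.\tag{9}$$

Fix a nonempty $J$ and put

$$\Omega_k^J=\{r\in R:\operatorname{fin}r=J,\ |B(x(r))|\ge k\}.$$

Let $k<|J|$. By Lemma 4, $\Omega_k^J$ contains every point with $\operatorname{fin}r=J$ of every $N_I$ with $|I|=k$. Removing those with $\mu\ge0$ leaves $\Omega_{k+1}^J$. So $T_k$ is a bijection $\Omega_k^J\to\Omega_{k+1}^J$.

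The map $\iota$ is a bijection $\operatorname{Int}\Delta_J\to\Omega_1^J$, and by (5), $x$ is a bijection $\Omega_{|J|}^J\to X_J^\circ$. Thus $\Phi$ maps $\operatorname{Int}\Delta_J$ bijectively onto $X_J^\circ$. Taking unions over $J\subseteq I$, it maps $\Delta_I$ bijectively onto $X_I$.

*Continuity.* The maps $T_k$ need not be continuous on $R$. We show by downward induction that $\Psi_k=x\circ T_{m-1}\circ\dots\circ T_k$ is, starting from $\Psi_m=x$. Lemma 4(b) gives

$$|B(x(r))|<k\quad\Longrightarrow\quad\Psi_k(r)=x(r).\tag{10}$$

Assume $\Psi_{k+1}$ is continuous and let $r_\nu\to r$. It suffices to find a subsequence with $\Psi_k(r_\nu)\to\Psi_k(r)$.

If infinitely many $r_\nu$ lie in no $N_I^\circ$ with $|I|=k$, then neither does $r$. The map $T_k$ fixes all these points, and we are done.

Otherwise we may assume $r_\nu=f(p_\nu)+a_\nu\in N_I$ for one $I$ with $|I|=k$. Write $T_kr_\nu=f(p_\nu)+a'_\nu$. Pass to a subsequence with $p_\nu\to p\in X_I$, $a_\nu\to a$ and $a'_\nu\to a'$, allowing infinite coordinates. Then $r=f(p)+a$ and $T_kr_\nu\to r':=f(p)+a'$.

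If $\delta_I(p)>0$ and $\min_{j\notin I}a_j<\infty$, then $r'=T_kr$ by (8), and we are done.

In the remaining cases $a\ge0$. Also $\theta_\nu\delta_\nu\to0$, where $\theta_\nu=0$ if $\mu_\nu=\infty$, so $a'\ge0$. Hence $x(r)=x(r')=p$. Moreover $T_kr=r$, because either $\mu=\infty$ or $|B(p)|<k$. Since $|B(p)|<k+1$, (10) gives

$$\Psi_k(r_\nu)\to\Psi_{k+1}(r')=p=\Psi_{k+1}(r)=\Psi_k(r).$$

So $\Phi=\Psi_1\circ\iota$ is continuous. By compactness, it is a homeomorphism on each face. ∎

**Corollary 6.** *A problem with continuous objectives has an exact scalarization if and only if it is simple.*

*Proof.* One direction is Theorem 5. Conversely, exactness gives (S1). If $w\in\Delta_I$ and $f_I(x')=f_I(\Phi(w))$, then $x'$ solves the scalar problem for $w$, so $x'=\Phi(w)$. Thus $f_I$ is a continuous injection on the compact set $X_I$, which gives (S2). ∎

## 4 Even Spacing

### 4.1 Definition

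**Definition.** A problem is *$L$-simple*, where $L\ge1$, if the homeomorphisms in (S1) can be chosen $L$-bi-Lipschitz and the embeddings in (S2) are $L$-bi-Lipschitz.

The homeomorphisms for different $I$ need not be compatible. An example is the MED problem of [3] with $f_i(x)=\|x-e_i\|_2^2$, where $X_I=\Delta_I$ and $f_i-f_j=2(x_j-x_i)$.

In this section $f$ is $L$-simple. The letter $C$ and the constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $L$ and $m$. Put $d_i(x)=\operatorname{dist}(x,X_{M-i})$, and by convention $\operatorname{dist}(x,\emptyset)=1$.

### 4.2 Metric Properties

We use a standard pasting fact. If finitely many closed sets cover a segment and a map is $C$-Lipschitz on each, it is $C$-Lipschitz on the segment.

**Lemma 7.**

- *(a) If $\operatorname{fin}r=\operatorname{fin}r'=J$, then $|x(r)-x(r')|\le2L|r_J-r'_J|$.*
- *(b) For $x\in X_M$ and $I\subsetneq M$, we have $\operatorname{dist}(x,X_I)\lesssim\max_{j\notin I}d_j(x)$.*

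*Proof.* (a) On the closed set of points fitted on a given $I$, we have $f_I(x(r))=r_I+h(r)$. The estimate holds there, and we paste.

(b) We show by induction on $m$ that a point within $\varepsilon>0$ of both $X_I$ and $X_J$ is within $C\varepsilon$ of $X_{I\cap J}$. Iterating this gives (b). We may assume that $I$ and $J$ are nonempty and proper. For $m=2$, the two individual minimizers are the endpoints of $X_M$ and are at least $1/L$ apart, which proves the claim.

Let $m\ge3$. After doubling $\varepsilon$, we may assume that the point $x$ lies in $X_I$, and hence on $\partial X_M$. The families

$$\mathcal F_t=\{H\subseteq M:\operatorname{dist}(x,X_H)\le t\}$$

increase with $t$. Given a large constant $K$, there is therefore a $t\in[\varepsilon,K^{2^m}\varepsilon]$ with $\mathcal F_t=\mathcal F_{Kt}$. If $t\ge1$, we are done because $X_M$ has diameter at most $L$.

Otherwise, apply Lemma 2 to $\mathcal F_t$, with $U_0$ and $U$ centred at $f(x)$ and of radii $2Lt$ and $Kt/(2L)$. By (a), $X_M$ is bi-Lipschitz to $P$, so $\beta$ can be chosen $C$-bi-Lipschitz. For large $K$, the ball $Q_0$ of radius $2CLt$ around $\beta^{-1}(f(x))$ satisfies the required inclusions.

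Condition 1 follows from the induction hypothesis and $\mathcal F_t=\mathcal F_{Kt}$. Condition 2 follows from (a) and the same equality. Condition 3 holds because $f$ is $L$-Lipschitz on $X_M$. The smallest member of $\mathcal F_t$ lies in $I\cap J$, so $\operatorname{dist}(x,X_{I\cap J})\le t$. ∎

The *tuned rule* is the rule of Section 3.2 with the score in (7) replaced by

$$s_i(r)=\max\{g_i(r),0\}$$

and with a sufficiently small $\kappa=\kappa(L,m)>0$. Each score still costs one solve. From now on, $\delta_I$, $N_I$ and $T_k$ refer to this rule.

**Lemma 8.** *The tuned rule is exact. Its radius $\delta_I$ is $C$-Lipschitz, and $\delta_I(p)\asymp\min_{i\in I}d_i(p)$. For $r\in N_I$, $i\in I$ and $j\notin I$,*

$$d_i(x(r))>2L\delta\ge d_j(x(r)).\tag{11}$$

*Proof.* By Lemma 7(a), $s_i$ is $C$-Lipschitz when $\operatorname{fin}r\ne\{i\}$ is fixed. By (6), it vanishes exactly when $i\notin B(x(r))$. Hence $s_i(f(p))\le Cd_i(p)$. Raising $r_i$ by $s_i(r)$ moves the solution into $X_{M-i}$, so $d_i(x(r))\le2Ls_i(r)$. This proves the claims about $\delta_I$.

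Let $r=f(p)+a\in N_I$. Replacing the negative coordinates of $a$ by zero gives a reference point with solution $p$ and value $0$. Thus

$$|x(r)-p|\le2L\max\{-\mu,0\},\qquad |h(r)|\le\max\{-\mu,0\}.\tag{12}$$

For $j\notin I$, the same comparison gives $s_j(r)\le C\delta$ and $d_j(x(r))\le2L\delta$. For $i\in I$,

$$2Ls_i(r)\ge d_i(x(r))\ge\frac{\delta}{C\kappa}-2L\delta,$$

with $C$ independent of $\kappa$. For small $\kappa$, we obtain (11) and Lemma 4. The proof of Theorem 5 used the scores only through Lemma 4 and the continuity and zero set of $\delta_I$, so it applies unchanged. ∎

Write $\Omega_k=\Omega_k^M$, an open subset of $V$. Let $\rho_k(r)$ be the $k$-th largest of the numbers $d_i(x(r))$. It is positive on $\Omega_k$.

**Lemma 9.** *Let $k<m$ and $r\in\Omega_k$.*

- *(a) If $r\in N_I$ with $|I|=k$, then $\rho_k(r)\asymp\delta$. If also $\mu<0$, then $\rho_{k+1}(r)\asymp-\mu$.*
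- *(b) If $r$ lies in no $N_I^\circ$ with $|I|=k$, then $\rho_{k+1}(r)\asymp\rho_k(r)$.*

*Proof.* Put $y=x(r)$, and let $I$ index the $k$ largest $d_i(y)$. In case (a), this is the given $I$, by (11). Define $p,a,\mu$ as in step 2, and normalize $h(r)=0$. Since $I\subseteq B(y)$, we have $r\ge f(y)$ with equality on $I$. Hence $p=x(f(y)^I)$.

The map $y\mapsto x(f(y)^I)$ is Lipschitz on $X_M$ and fixes $X_I$. Lemma 7(b) therefore gives $|p-y|\lesssim\rho_{k+1}$. For $i\in B(p)$ we have $h(r^I)=f_i(p)-f_i(y)$, so

$$\mu\ge-2L|p-y|\ge-C\rho_{k+1}.\tag{13}$$

In case (a), Lemma 8 and (12) give $\rho_k\asymp\delta$. If $\mu<0$, then $\rho_{k+1}\le|y-p|\le-2L\mu$, and (13) is the reverse bound.

In case (b), suppose that $\rho_{k+1}/\rho_k$ is below a sufficiently small constant. Then $d_i(p)\ge\rho_k/2$ for $i\in I$, so $\delta_I(p)\gtrsim\rho_k$. Now (13) gives $r\in N_I^\circ$, a contradiction. ∎

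### 4.3 Distortion

**Theorem 10.** *For every $L$-simple problem, the tuned rule is exact and $\Phi:\Delta\to X_M$ is bi-Lipschitz with a constant depending only on $L$ and $m$. So is each map $f_I\circ\Phi:\Delta_I\to f_I(X_I)$.*

*Proof.* For $r\in\Omega_k$, let $\sigma_i=r_i+h(r)-f_i(x(r))\ge0$, and define a norm on $V$ by

$$\|\xi\|_{k,r}=\min_{t\in\mathbb R}\ \max_i\Big(\frac{\rho_k(r)}{\rho_k(r)+\sigma_i}\Big)^2|\xi_i-t|.$$

We show that each factor of $\Phi$ changes the speed of Lipschitz curves, measured in these norms, by a bounded factor. Dots denote derivatives along a curve, and all estimates hold almost everywhere.

*The first map.* Let $r=\iota(w)$ with $w\in\operatorname{Int}\Delta$, and put $v=w/|w|$. Lemma 7(b) with $I=\emptyset$ gives $\rho_1\asymp1$. Since $f-z$ is bounded on $X_M$, we have $\sigma_i=1/v_i+O(1)$, so $\rho_1+\sigma_i\asymp1/v_i$. As $\dot r_i=-\dot v_i/v_i^2$,

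$$\|\dot r\|_{1,r}\asymp\min_t\max_i|\dot v_i+tv_i^2|\asymp|\dot v|\asymp|\dot w|.$$

The middle step uses a coordinate with $v_i=1$, where $\dot v_i=0$, to bound $|t|$.

*The last map.* On $\Omega_m$, we have $\sigma=0$ and $r=f(x(r))$ in $V$. So $\|\dot r\|_{m,r}$ is comparable to the speed of $x(r)$.

*The map $T_k$.* For $|I|=k$, the set $N_I\cap\Omega_k$ is closed in $\Omega_k$, because a limit with $\delta_I(p)=0$ has a basis of size less than $k$. By (8), (9) and pasting, $T_k:\Omega_k\to\Omega_{k+1}$ and its inverse are locally Lipschitz. Let $r$ be a Lipschitz curve in $\Omega_k$ and $r'=T_kr$. We claim that

$$\|\dot r'\|_{k+1,r'}\asymp\|\dot r\|_{k,r}.\tag{14}$$

At parameters where $r$ lies in no $N_I^\circ$, the two curves agree. Their derivatives agree almost everywhere on that set, and Lemma 9(b) gives (14).

Now let $r=f(p)+a\in N_I^\circ$. Suppose that $\tau>0$ satisfies $\mu\ge-\tau$ and $\rho_l(r)\asymp\tau$ for some $l$. We have $\sigma_i=0$ on $I$, and (12) gives $\sigma_j=a_j+O(\tau)$ off $I$. Hence $\rho_l+\sigma_j\asymp a_j+2\tau$, and

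$$\|\dot r\|_{l,r}\asymp|\dot p|+\max_{j\notin I}\Big(\frac{\tau}{a_j+2\tau}\Big)^2|\dot a_j|.\tag{15}$$

For the upper bound, take $t=0$. For the lower bound, note that $p=x(r^I)$ and $r_I=f_I(p)$. These give $|\dot p|+|t|\lesssim\max_{i\in I}|\dot r_i-t|$ for every $t$, and the remaining coordinates then bound the terms in $\dot a_j$.

By Lemma 9(a), formula (15) applies to $r$ with $(l,\tau)=(k,\delta)$ and to $r'$ with $(l,\tau)=(k+1,\theta\delta)$. Write $\tau=\theta\delta$ from now on. Formula (8) says precisely that

$$u_j:=\frac{\delta^2}{a_j+2\delta}=\frac{\tau^2}{a'_j+2\tau},\qquad\tau=\max_{j\notin I}u_j.$$

On $b\ge-s$, the function $s^2/(b+2s)$ has derivative $-q^2$ in $b$ and derivative $2q(1-q)\in[0,\tfrac12]$ in $s$, where $q=s/(b+2s)$.

Differentiate the first expression for $u_j$. Since $|\dot\delta|\lesssim|\dot p|$, we get $\|\dot r\|_{k,r}\asymp|\dot p|+|\dot u|$. Differentiate the second. Since $|\dot\tau|\le|\dot u|$, we get

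$$\tfrac12|\dot u|\le\max_{j\notin I}\Big(\frac{\tau}{a'_j+2\tau}\Big)^2|\dot a'_j|\le\tfrac32|\dot u|.$$

So $\|\dot r'\|_{k+1,r'}\asymp|\dot p|+|\dot u|$ as well, which proves (14).

*Conclusion.* Both $\Phi$ and $\Phi^{-1}$ multiply the lengths of interior Lipschitz curves by at most $C$. The set $\operatorname{Int}\Delta$ is convex. By $L$-simplicity, any two points of $\operatorname{Int}X_M$ are joined within it by a curve at most $L^2$ times as long as their distance. Hence $\Phi$ is bi-Lipschitz on the interior, and by continuity on $\Delta$. The last assertion follows because $f_I$ is $L$-bi-Lipschitz on $X_I$. ∎

The conclusion of Theorem 10 implies $L'$-simplicity for some $L'$, so the hypothesis is also necessary. Applying the theorem to a lattice gives the following.

**Corollary 11.** *Run the tuned rule on an $L$-simple problem with the weights $\Delta\cap N^{-1}\mathbb Z^m$. The resulting solutions are at least $1/(CN)$ apart. For every $I$, each point of $X_I$ is within $C/N$ of a solution with weight in $\Delta_I$. The same holds on the Pareto fronts.*

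## 5 Necessity of Adaptivity

A *query* is a lower semicontinuous function $\varphi:\mathbb R^m\to(-\infty,\infty]$. Its *answer* is the lexicographically least minimizer $x$ of $\varphi\circ f$, together with $f(x)$. The problems below have compact $X$ and continuous $f$, so answers exist. A *procedure* is deterministic and learns about $X$ and $f$ only from answers.

### 5.1 Arbitrary Scalarizations

Consider a procedure that first makes any finite number of adaptive preliminary queries. Given $w$, it then makes at most $q$ further adaptive queries and outputs the last answer. The scalarizations listed in Section 1.1, with any normalization computed from finitely many solves, have $q=1$.

**Theorem 12.** *Let $m\ge3$. Suppose that, for every simple problem with compact $X$ and linear $f$, the outputs for $w\in\operatorname{Int}\Delta$ form exactly $\operatorname{Int}X_M$. Then $q\ge m$.*

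*Proof.* Suppose $q<m$. Take $X=\Delta$ and $f(x)=-x$, so that $X_I=\Delta_I$. Let $Z_0$ be the set of preliminary answers. Choose $y\in\operatorname{Int}\Delta$ with $y_1>x_1$ for all $x\in Z_0\setminus\{e_1\}$. Some interior weight $w$ has output $y$. Let $Z\supseteq Z_0$ be the set of all answers in that run.

Call $x\in\Delta\setminus\{y\}$ an *$i$-witness* if $x_j\ge y_j$ for all $j\ne i$. Then $x_i<y_i$, so $x$ is a witness for only one index. For $i\ne1$, an $i$-witness in $Z_0$ would have to be $e_1$, which is impossible because $m\ge3$. At most $m-2$ answers outside $Z_0$ differ from $y$. Hence some $i$ has no witness in $Z$.

We now cut a notch that reaches $y$ and avoids all answers. For $u\in[0,\infty)^{M-i}$ with coordinate sum $\Sigma u$, put

$$\gamma(u)=\max\Big\{\Sigma u,\ \min_{j\ne i}\frac{u_j+\varepsilon\Sigma u}{y_j+\varepsilon(1-y_i)}\Big\},\qquad X'=\{x\in\Delta:\gamma(x_{M-i})\le1\}.$$

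We have $\gamma(y_{M-i})=1$. For small $\varepsilon>0$, the set $X'$ contains $Z$ and every facet $\Delta_{M-j}$ with $j\ne i$. So the restricted problem has $X'_I=\Delta_I$ for $I\ne M,M-i$.

The function $\gamma$ is continuous, positively homogeneous and strictly increasing in each coordinate. Therefore $X'_{M-i}$ is the level set $\gamma=1$, while $X'_M=X'$. Radial rescaling makes these sets simplices of dimensions $m-2$ and $m-1$. Condition (S2) is immediate, so the restricted problem is simple.

All answers in the run are unchanged, because they lie in $X'\subseteq X$. The procedure thus sends the interior weight $w$ to $y\in X'_{M-i}\subseteq\partial X'_M$, a contradiction. ∎

### 5.2 Weighted Chebyshev Scalarizations

A *weighted Chebyshev query* is $\varphi(y)=\max_{i\in J}c_i(y_i-r_i)$, with any nonempty $J$, any $c_i>0$ and any real $r_i$. A *round* is a finite batch of queries, of any size, chosen using the answers from earlier rounds.

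**Theorem 13.** *Let $m\ge3$. For every procedure making $m-2$ rounds of weighted Chebyshev queries, there is a simple problem with $X=\Delta$ and smooth objectives on which no answer lies in $\operatorname{Int}X_M$.*

*Proof.* We answer round $d$ using a convex problem in $d$ variables. We then realize all the answers in one simple problem.

A *model* is a smooth map $\hat f:\mathbb R^d\to\mathbb R^m$ with strongly convex components. A *multiplier* at $\xi$ is a $w\in\Delta$ with $\sum_iw_i\nabla\hat f_i(\xi)=0$. The *tight set* of a query at $\xi$ consists of the indices attaining its maximum. Each query has a unique minimizer, characterized by having a multiplier supported in the tight set. A multiplier with inclusion-minimal support is the only one supported there. By Carathéodory's theorem, it has at most $d+1$ positive coordinates.

After round $d$, we maintain a model on $\mathbb R^d$, a finite set $Z\subset\mathbb R^d$, and a multiplier $w^\xi$ of minimal support at each $\xi\in Z$. Every query so far has its minimizer $\xi$ in $Z$, is tight on $\operatorname{supp}w^\xi$, and has been answered with the solution $w^\xi$ and the value $y^\xi=\hat f(\xi)$.

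*Preparing a round.* For the first round, take $\hat f_i(\xi)=(\xi-i)^2$ and $Z=\emptyset$, and add the $m$ single-objective queries to the batch. Before each later round, add a variable $t$ and replace $\hat f_i$ by

$$\hat f_i(\xi)+t^2+\varepsilon t\,b_i(\xi,t).$$

Here $b_i$ is smooth and compactly supported. Near $(\xi,0)$ for $\xi\in Z$, it equals $0$ if $w_i^\xi>0$ and $1$ otherwise. For small $\varepsilon>0$, this is a model. Identify $Z$ with $Z\times\{0\}$.

The derivative in $t$ shows that $w^\xi$ is now the only multiplier at $\xi\in Z$. Earlier answers remain valid, so the individual minimizers remain distinct. Any query minimized at $\xi\in Z$ is tight on $\operatorname{supp}w^\xi$, and can be given the old answer.

*Answering the round.* Call a query of the batch *new* if its minimizer is outside $Z$. Choose a smooth compactly supported $\chi$ that vanishes near $Z$ and equals $1$ near the minimizers of the new queries. For small $\eta\in\mathbb R^m$, the map $\hat f+\chi\eta$ is a model. Only the minimizers of new queries can move. They are the minimizers for $\hat f+\eta$ and depend continuously on $\eta$.

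Choose a small $\eta$ minimizing the number of coincidences among these minimizers plus the total size of their tight sets. Coincidence and tightness are closed conditions, so the coincidences and tight sets are constant near this $\eta$.

Suppose that two new queries share a minimizer but have tight sets $T$ and $T'$ with $j\in T\setminus T'$. Varying $\eta_j$ slightly does not move the second minimizer, and hence does not move the first. As $T$ stays tight, $T=\{j\}$. Then $T'\setminus T$ is nonempty, and the same argument gives $T'=\{j'\}$ with $j'\ne j$. Two individual minimizers coincide, a contradiction.

Thus new queries with a common minimizer have a common tight set. Adopt the perturbed model and add each new minimizer to $Z$, with a multiplier of minimal support inside that set. This restores the invariant.

*Realization.* After $m-2$ rounds, every $w^\xi$ lies on $\partial\Delta$. Strong convexity gives $w^\xi\cdot y^\xi<w^\xi\cdot y^{\xi'}$ for $\xi'\ne\xi$. On the hyperplane spanned by $\Delta$, consider

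$$\min_{\xi\in Z}\big(w\cdot y^\xi-\varepsilon\|w-w^\xi\|_2^2\big).$$

This function is strongly concave. For small $\varepsilon>0$, it equals its $\xi$-th term near $w^\xi$. Convolve it with an even mollifier of small support and add a constant. This gives a smooth strongly concave $H$ with the same local expressions.

Following Savage's construction of proper scoring rules [15], define

$$f_i(x)=H(x)+dH_x(e_i-x),\qquad x\in X=\Delta.$$

Then $f(w^\xi)=y^\xi$, and strict concavity gives

$$u\cdot f(x)>H(u)=u\cdot f(u)\qquad(u,x\in\Delta,\ x\ne u).\tag{16}$$

Hence $\Delta_I\subseteq X_I$ and $f_I$ is injective on $\Delta_I$. For $x\notin\Delta_I$, let $u$ maximize $H(u)-u\cdot f(x)$ over $\Delta_I$. The first-order conditions give

$$f_i(u)-f_i(x)\le H(u)-u\cdot f(x)<0\qquad(i\in I).$$

So $X_I=\Delta_I$, and the problem is simple.

Finally, a query answered by $w^\xi$ is tight on $\operatorname{supp}w^\xi$. Any $x$ with no larger scalar value therefore has $w^\xi\cdot f(x)\le w^\xi\cdot f(w^\xi)$, so $x=w^\xi$ by (16). All answers are correct for this problem, and all lie on $\partial X_M$. ∎

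Thus any deterministic rule built from weighted Chebyshev solves that is exact on all simple problems needs at least $m-1$ rounds, counting preprocessing. Theorem 5 uses $3m-1$.

## 6 Conclusions

With exact scalar solves, weights can serve as barycentric coordinates on the Pareto set and Pareto front of every simple problem. Given a bi-Lipschitz bound on the simplicity conditions, these coordinates have bounded distortion. For three or more objectives, no deterministic choice of a single scalarizing function after finite preprocessing matches the interiors on all simple problems. This explains the failure recorded in [3].

The optimal number of solves per weight lies between $m$ and $2m^2$ for $m\ge3$, and remains open. We have not optimized the distortion constant, which our proof allows to grow rapidly with $m$. We also do not know whether a single rule can achieve the conclusions of Theorems 5 and 10 without being given $L$.
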